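\documentclass[english]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[authoryear]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem*{lemA}{Lemma A}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Sharp sample complexity of satisficing ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much data is needed to rank $I$ random outcomes by satisficing measure with error probability $\delta$, when their indices are at least $c$ apart. Huang (2018) gave a sufficient sample size under exponential moment conditions and a bound on Lagrange multipliers. We assume only that a normalized variance is at most $v$, where $v\geq1$. In the batch case, the minimax sample size per outcome is $D^{-1}\{\log(I/\delta)+O(\log\log(I/\delta))\}$, where $D$ is explicit, $D\sim c^{2}/(4v)$ as $c\to0$, and the implied constant is absolute. It is attained by a geometric-mean version of sample average approximation. In the online case, where sampling may adapt to the data, the minimax expected total is $(1+o(1))Ivc^{-2}\log(I/\delta)$ as $I\to\infty$ and $\delta\to0$. This is one quarter of the batch requirement.

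\medskip
\noindent\emph{Keywords:} Satisficing measure; Buffered probability of exceedance; Ranking; Heavy tails; Minimax sample complexity
\end{abstract}

\section{Introduction}

A satisficing measure \citep{BS} scores a random loss by how demanding a risk measure can be made before the loss misses its target. Losses on different scales thus receive scores in one interval and can be ranked. When the distributions are unknown, the basic question is how many observations a correct ranking takes.

\citet{H} studied this question for measures built from the optimized certainty equivalent (OCE) of \citet{BT}. The main batch result of that paper, Theorem 4.6, applies the large deviation method of \citet{WA} to sample average approximation (SAA). For $I$ outcomes with index gap $c$ and overall error probability $\delta$, it asks for at least $64\sigma^{2}C^{2}c^{-2}\log(I/\delta)$ samples of each outcome, plus a covering number term. Here $\sigma^{2}$ bounds certain variances and $C$ bounds a Lagrange multiplier. Finite moment generating functions are required, and no lower bound is given. The online ranking result, Theorem 5.4, postulates a Gumbel law for the estimation error.

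For Conditional value-at-risk (CVaR), the satisficing measure is one minus the buffered probability of exceedance \citep{MU}, whose empirical version was analyzed asymptotically by \citet{MSU}. The closest finite-sample work concerns a risk measure at a fixed level. \citet{GPJ} treat OCE estimation for sub-Gaussian losses. \citet{BE} estimate CVaR optimally up to constants, assuming finite variance and a locally Lipschitz quantile function. \citet{AKJ} identify the best arm by CVaR at optimal cost on a fixed instance as $\delta\to0$. General bounds for SAA and for minimal empirical risks, in terms of the metric entropy of the parameter set, are given by \citet{OT} and \citet{WY}. We know of no earlier matching upper and lower bounds for satisficing ranking.

Much more is known about means, and we borrow from that literature. The known-gap formulation goes back to \citet{B}. \citet{C} showed that sample means are suboptimal under a variance bound and introduced logarithmic influence functions. The transform $\log(1+\theta w)$ that we use appears in testing by betting \citep{WR} and in logarithmic smoothing \citep{SAAC}. Hellinger affinities govern tests between convex hypotheses \citep{GJN}. \citet{ZD} use them to study tests for nonnegative means, and \citet{PZ} obtain exact error exponents for location estimation in symmetric moment classes. These results do not settle our problem. The satisficing index is an infimum of means over an unbounded parameter range, and after smoothing the minimization is no longer convex.

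Our contributions are as follows.
\begin{enumerate}
\item We find the batch minimax sample size, including its leading constant, uniformly in $I$, $\delta$, $c$ and the variance parameter (Theorem \ref{thm:batch}). No exponential moments, multiplier bound or covering numbers are needed. The leading constant $64$ above becomes $4$, and no procedure does better.
\item We find the minimax cost of adaptive sampling, again with its leading constant, for many outcomes at high confidence (Theorem \ref{thm:online}).
\item We obtain both results from one comparison (Proposition \ref{prop:coin}). Uniformly over the unbounded parameter, the lower tail of the smoothed objective is essentially no worse than for a single biased coin.
\end{enumerate}
Sections 2 and 3 set up the problem. Sections 4 and 5 treat batch and online learning, and Section 6 lists open questions. The longer proofs are in the appendices.

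\section{Preliminaries}

\subsection{Risk measure}

Let $\phi$ be a closed convex function with domain in $\mathbb{R}_{+}$ and minimum $\phi(1)=0$. As in \citet{H}, its conjugate $\ell=\phi^{*}$ is taken to be finite. Then $\ell$ is convex and nondecreasing, $\ell(0)=0$ and $\ell(s)\geq s$. For a loss $X$ with target $\tau$, put $Y=X-\tau$ and
\[
\rho_{a}(Y)=\inf_{\eta\in\mathbb{R}}\Bigl\{\eta+\frac1a\,\E\,\ell(Y-\eta)\Bigr\},\qquad 0<a\leq1.
\]
CVaR is the case $\ell(s)=s_{+}$.

\subsection{Target-based measure}

The satisficing measure of \citet{H} is
\begin{equation}\label{eq:sm}
\sup\{1-a:\ 0<a\leq1,\ \rho_{a}(Y)\leq0\},
\end{equation}
which we set to $0$ if no $a$ is feasible. Note that $\inf\ell=-\phi(0)$. If $\phi(0)>0$ and $Y$ is bounded, then $\E\ell(Y-\eta)<0$ for large $\eta$, so every small $a$ is feasible. All bounded outcomes then have value $1$, and there is nothing to rank.

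We therefore assume throughout that $\phi(0)=0$. Thus $\ell$ vanishes on $(-\infty,0]$ and has slope at least $1$ on $(0,\infty)$. Besides CVaR, examples are $(e^{s}-1)_{+}$ and $s_{+}+s_{+}^{2}/4$.

\section{Model}

For a \emph{buffer} $b>0$, define
\[
W_{b}(y)=\frac{\ell(y+b)}{b},\qquad m(b)=\E W_{b}(Y),\qquad \alpha(Y)=\min\Bigl\{1,\inf_{b>0}m(b)\Bigr\}.
\]
We call $\alpha=\alpha(Y)$ the \emph{index}. We exclude the boundary case in which $Y\leq0$ almost surely and $\Pp(Y=0)>0$. For CVaR, the next identity is known from \citet{BS} and \citet{MU}.

\begin{lem}
The value of \eqref{eq:sm} is $1-\alpha(Y)$.
\end{lem}
\begin{proof}
A level $a$ is feasible exactly when $F(b)=\E\ell(Y+b)-ab$ has nonpositive infimum over $\mathbb{R}$. This holds if $a>\alpha$. If $Y<0$ almost surely, then $m(b)\to0$ as $b\downarrow0$, so $\alpha=0$ and we are done. Otherwise $\E Y_{+}>0$. Let $a<\alpha$. For $b\geq0$ we have $F(b)\geq\max\{(\alpha-a)b,\ \E Y_{+}-ab\}$. For $b\leq0$ we have $F(b)\geq a\E(Y+b)_{+}+a|b|\geq a\E Y_{+}$. So $a$ is infeasible.
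\end{proof}

Fix an interval $B\subseteq(0,\infty)$ of buffers. The main case is $B=(0,\infty)$. A smaller interval expresses prior knowledge, such as the compact parameter range used by \citet{H}.

\begin{defn}
The class $\mathcal{P}(v)$ consists of the laws of $Y$ such that

(V1) $\alpha=\min\{1,\inf_{b\in B}m(b)\}$;

(V2) for every $b\in B$, $\E W_{b}(Y)^{2}<\infty$ and $\alpha^{2}\Var W_{b}(Y)\leq v\,m(b)^{2}$.
\end{defn}

Condition (V1) is automatic when $B=(0,\infty)$. Since $m(b)\geq\alpha$, condition (V2) is weaker than $\sup_{b\in B}\Var W_{b}(Y)\leq v$.

\begin{example}\label{ex:cvar}
Take CVaR with $B=(0,\infty)$ and $0<\E Y_{+}^{2}<\infty$. Put $\mu_{k}(b)=\E(Y+b)_{+}^{k}$. The right derivative of $\mu_{2}/\mu_{1}^{2}$ is $2\{\mu_{1}^{2}-\mu_{2}\Pp(Y\geq-b)\}/\mu_{1}^{3}$, which is nonpositive by Cauchy--Schwarz. Hence membership in $\mathcal{P}(v)$ is the single scale-free condition
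\[
\alpha^{2}\Var(Y_{+})\leq v\,(\E Y_{+})^{2}.
\]
For any scale and any target above the mean, exponential losses satisfy it with $v=2e-1$, and Pareto losses of tail index $3$ with $v=25/2$.
\end{example}

\begin{example}
A variance bound at the optimal buffer alone, which is what the central limit theorem suggests, gives no sample size at all. Take CVaR and $M\geq4$. Let one law put masses $1/8$, $3/8$, $1/2$ on $1$, $-1$, $-M$. Obtain a second by moving mass $1/M$ from $-1$ to $M/2-1$. In both cases $m$ decreases on $(0,1]$ and increases on $[M,\infty)$. On $[1,M]$ it equals $1/2-1/(4b)$ and $1/2+1/(4b)$, respectively. So the indices differ by more than $1/4$, and $0\leq W_{b}\leq2$ at the optimal buffers $b=1$ and $b=M$. Yet the total variation distance is $1/M$, so ranking the two laws with error at most $1/4$ takes at least $M/4$ samples of each.
\end{example}

We now state the ranking problem. Since \eqref{eq:sm} equals $1-\alpha$, it suffices to order the indices.

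\begin{assumption}\label{as:rank}
The numbers $I\geq2$, $v\geq1$, $0<\delta\leq1/4$ and $0<c\leq\min\{1/2,1/(I-1)\}$ are known. The $I$ items have unknown laws in $\mathcal{P}(v)$, whose indices satisfy $|\alpha_{i}-\alpha_{j}|\geq c$ for $i\neq j$. All observations are independent.
\end{assumption}

The gap condition is Assumption 4.4(i) of \citet{H}, and it forces $c\leq1/(I-1)$. A procedure is \emph{$\delta$-correct} if it returns the true order with probability at least $1-\delta$ on every such instance. We write $\Lambda=\log(I/\delta)$, so that $\Lambda>2$.

For $0<a\leq1$ let $\kappa(a)=a+v/a$, which is at least $1+v$. Let the \emph{coin} $Z_{a}$ equal $\kappa(a)$ with probability $a/\kappa(a)\leq1/2$, and $0$ otherwise. It has mean $a$ and variance $v$. The next assumption is used only for lower bounds. It ensures that these coins occur in the model.

\begin{assumption}\label{as:low}
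Either $\ell(s)=s_{+}$, or $B=(0,\infty)$ and $\ell'(0+)<1+v$.
\end{assumption}

The inequality holds under the usual OCE normalization $\ell'(0+)=1$.

\begin{lem}\label{lem:two}
Let Assumption \ref{as:low} hold, let $v\geq1$ and $0<a\leq1$, and put $\kappa=\kappa(a)$. There are $y,M>0$ with the following property. For every $a'\in[0,a]$, the law $Q_{a,a'}$ with mass $a'/\kappa$ at $y$ and the remaining mass at $-M$ has index $a'$ and belongs to $\mathcal{P}(v)$.
\end{lem}
\begin{proof}
We choose $y>0$ and $M\in B$ so that $\ell(y+b)\geq\kappa b$ on $(0,M]$, with equality at $M$. For CVaR, take any $M\in B$ and $y=(\kappa-1)M$. Otherwise choose $s>0$ with $\ell(s)<\kappa s$, and then $y>0$ with $\ell(y+s)<\kappa s$. Let $M$ be the first positive zero of $\ell(y+b)-\kappa b$, a function that is positive at $b=0$.

Then $m(b)\geq a'$ on $(0,M]$, with equality at $M$. For $b>M$, the slope bound on $\ell$ gives $\E\ell(Y+b)\geq a'M+b-M\geq a'b$. So the index is $a'$, and (V1) holds. Next, $W_{b}(Y)$ is a nonnegative constant plus a nonnegative multiple of a Bernoulli$(a'/\kappa)$ variable. Therefore $a'^{2}\Var W_{b}(Y)\leq a'(\kappa-a')m(b)^{2}$. Finally, $a'(\kappa-a')\leq a(\kappa-a)=v$ because $a\leq\kappa/2$.
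\end{proof}

\section{Batch learning}

A batch procedure receives $N$ observations of each item. Let $N^{*}$ be the smallest $N$ for which a $\delta$-correct batch procedure exists.

\subsection{Algorithm}

For observations $Y_{1},\dots,Y_{N}$ of one item and $\theta>0$, define the scores
\[
S_{\theta}=\inf_{b\in B}\frac1\theta\biggl\{\prod_{n=1}^{N}\bigl(1+\theta W_{b}(Y_{n})\bigr)^{1/N}-1\biggr\},\qquad
S_{0}=\inf_{b\in B}\frac1N\sum_{n=1}^{N}W_{b}(Y_{n}).
\]
The score $S_{0}$ is ordinary SAA. The geometric mean in $S_{\theta}$ limits the influence of large observations.

\begin{algorithm}[H]
\textbf{Input:} $v$, $c$, and $N$ observations of each item.

\textbf{Step 1.} Set $r=\sqrt{(v+c)/(v(1-c))}$ and $\theta=(r-1)/(1+v)$.

\textbf{Step 2.} Compute $S_{\theta}$ for each item.

\textbf{Output:} The items sorted by score.
\caption{Ranking by geometric-mean SAA}
\end{algorithm}

For CVaR, the logarithm of the product is concave in $1/b$ between the breakpoints $b=-Y_{n}$. It suffices to evaluate it at these points and to take its limits at the ends of $B$. This costs $O(N^{2})$ operations per item.

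\subsection{Main results}

The upper tail of the score is easy to control. If $\alpha<1$, then independence and (V1) give
\begin{equation}\label{eq:up}
\E(1+\theta S_{\theta})^{N}\leq\inf_{b\in B}(1+\theta m(b))^{N}=(1+\theta\alpha)^{N}.
\end{equation}
The lower tail involves all buffers at once. Throughout, $K=4\cdot10^{5}$. We have not optimized this constant.

\begin{prop}\label{prop:coin}
Let $v\geq1$, and let $Y_{1},\dots,Y_{N}$ be independent with a common law in $\mathcal{P}(v)$ of index $\alpha>0$. Let $f(w)=\E e^{-\Theta w}$ for a positive random variable $\Theta$ with $\gamma=\E\Theta^{2}<\infty$. Then
\[
\E\sup_{b\in B}\prod_{n=1}^{N}f\bigl(W_{b}(Y_{n})\bigr)\leq K(1+N\gamma v)\,\{\E f(Z_{\alpha})\}^{N}.
\]
\end{prop}
\begin{proof}
See Appendix I.
\end{proof}

A constant $\Theta$ gives $f(w)=e^{-\lambda w}$ with $\gamma=\lambda^{2}$. A gamma distributed $\Theta$ gives $f(w)=(1+\theta w)^{-s}$ with $\gamma=s(1+s)\theta^{2}$. In our applications $N\gamma v=O(\Lambda)$, however small $c$ is. This is why no term in $\log(1/c)$ appears below.

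Define
\begin{equation}\label{eq:D}
\Delta=\frac{c^{2}}{\bigl(\sqrt{v+c}+\sqrt{v(1-c)}\bigr)^{2}},\qquad D=-\log(1-\Delta).
\end{equation}
The denominator lies between $v(1+2^{-1/2})^{2}$ and $2(2v+c-vc)\leq4v$. Hence $c^{2}/(4v)\leq\Delta\leq0.09$ and $\Delta\leq D\leq0.1$. Also $D\sim c^{2}/(4v)$ as $c\to0$, uniformly in $v\geq1$.

\begin{thm}\label{thm:batch}
Let Assumption \ref{as:rank} hold.

(i) For every $N$, Algorithm 1 errs with probability at most $KI(1+8ND)e^{-ND}$. Its expected number of inverted pairs is at most $KI(1+8ND)/(e^{ND}-1)$. It is $\delta$-correct whenever
\[
N\geq\frac{\Lambda+\log\Lambda+18}{D},
\]
and in particular whenever $N\geq4vc^{-2}(\Lambda+\log\Lambda+18)$.

(ii) If Assumption \ref{as:low} also holds, then
\[
\Lambda-\tfrac32\log\Lambda-9\ \leq\ DN^{*}\ \leq\ \Lambda+\log\Lambda+19.
\]
\end{thm}
\begin{proof}
See Appendix II.
\end{proof}

We compare this with Theorem 4.6 of \citet{H}. The constant $\sigma^{2}$ there bounds $\Var\{\ell(Y+b)/a\}$ over the levels $a$ and a compact range of $b$. Outside degenerate cases it is finite only if levels are restricted to some $[a_{0},1]$, so we read the theorem with that restriction. We read $C$ as a bound on the multiplier of the risk constraint, which is $\alpha/b$ at an optimal buffer $b$. Let $B$ be the part of the compact range where $b\geq a_{0}/C$. It contains an optimal buffer, and $\Var W_{b}(Y)\leq\sigma^{2}a_{0}^{2}/b^{2}\leq\sigma^{2}C^{2}$ on it. So Theorem \ref{thm:batch}(i) applies with $v=\max\{1,\sigma^{2}C^{2}\}$.

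The earlier sample size is at least $8\sigma^{2}C^{2}(\epsilon_{1}^{-2}+\epsilon_{2}^{-2})\log(4/\beta)$, for positive margins with $\epsilon_{1}+\epsilon_{2}\leq c$. Its success guarantee reaches $1-\delta$ only if $(1-\beta)^{I}\geq1-\delta$, which forces $\beta\leq2\delta/I$. It is therefore at least $64\sigma^{2}C^{2}c^{-2}\Lambda$. When $\sigma C\geq1$, our sample size is smaller for all $I$ and $\delta$, and asymptotically by a factor of at least $16$.

The change of algorithm is necessary, for the reason that \citet{C} found for sample means.

\begin{example}
Take CVaR, $B=(0,\infty)$, $c\leq1/4$ and $N\geq16v/c^{2}$. Put $R=4cN$. If $W=Y+1$ takes values in $\{0,2,R\}$, then $\alpha$ and $S_{0}$ are the mean and the sample mean of $W$, capped at $1$. Give item 1 mean $1/4$ and $\Pp(W=R)=v/(16R^{2})$. Give item 2 mean $1/4+c$ and $\Pp(W=R)=0$. Both laws lie in $\mathcal{P}(v)$ by Example \ref{ex:cvar}. For the first, use $\E Y_{+}\geq\alpha/2$ and $\E Y_{+}^{2}\leq1/8+v/16$.

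The value $R$ occurs exactly once with probability at least $0.99v/(256c^{2}N)$. Given this event, the first sample mean minus the second has mean at least $2c$ and variance at most $2/N\leq c^{2}/8$. By Chebyshev's inequality, ordinary SAA ties or inverts the items with probability at least $v/(300c^{2}N)$. Its worst-case error therefore decays no faster than $1/N$.
\end{example}

\section{Online learning}

An online procedure uses past data to choose which item to observe next and when to stop. It may randomize. Unlike the stochastic approximation scheme of \citet{H}, it may also store its observations. Let $T^{*}$ be the infimum, over $\delta$-correct online procedures, of the worst-case expected total number of observations.

\subsection{Algorithm}

Two rounds suffice. The first certifies most comparisons, using the smoothed score for the item claimed to be riskier and the ordinary score for the other. The second settles the remaining pairs.

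\begin{algorithm}[H]
\textbf{Input:} $I$, $v$, $c$, $\delta$, and $\epsilon\in(0,1/2)$.

\textbf{Step 1.} Set $\vartheta=c/(v-c)$ and $n=\lceil(1+3\epsilon)v\Lambda/c^{2}\rceil$. From $n$ observations of each item $i$, compute $\underline S_{i}=\min\{1,S_{\vartheta}\}$ and $\overline S_{i}=S_{0}$.

\textbf{Step 2.} Declare $\alpha_{i}>\alpha_{j}$ whenever $\underline S_{i}-\overline S_{j}\geq(1/2-\epsilon)c$.

\textbf{Step 3.} Collect the items that belong to some undeclared pair. Rank them by Algorithm 1 on fresh data, with the smallest sample size that Theorem \ref{thm:batch}(i) gives for $I$ items and error $\delta/2$.

\textbf{Output:} The order consistent with Steps 2 and 3, or any order if they conflict.
\caption{Two-round adaptive ranking}
\end{algorithm}

\subsection{Main results}

\begin{thm}\label{thm:online}
Let Assumption \ref{as:rank} hold, and let $I\to\infty$ and $\delta\to0$ at any relative speed. The following statements hold uniformly in $v$ and $c$.

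(i) For fixed $\epsilon$, Algorithm 2 is eventually $\delta$-correct, and its worst-case expected number of observations is at most $(1+3\epsilon+o(1))Iv\Lambda/c^{2}$.

(ii) If Assumption \ref{as:low} also holds, then
\[
T^{*}=(1+o(1))\frac{Iv}{c^{2}}\log\frac I\delta,\qquad\text{and hence}\qquad\frac{T^{*}}{IN^{*}}\to\frac14.
\]
\end{thm}
\begin{proof}
See Appendix III.
\end{proof}

A fourfold saving is classical for the sequential test of \citet{W} between two close simple hypotheses. The theorem shows that it is attainable, and is the best possible, when the distributions, their scales and their optimal buffers are all unknown.

\section{Conclusion}

Under a normalized variance bound, ranking by satisficing measure costs the same to leading order as ranking biased coins, both in batch and online. Several questions remain open. We have not determined the coefficient of $\log\Lambda$ in Theorem \ref{thm:batch}. For $v<1$ our upper bounds apply with $v=1$, but we do not claim that they are sharp. We have also not treated infinite variance, unknown $v$, or bounded memory.

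\section*{Appendix I}

We use two standard facts \citep[Lemma 6.3 and Proposition 2.3]{LT}. Let $\varepsilon_{n}$ be independent random signs. \emph{Symmetrization} states that, for a separable bounded family $g_{t}$, independent $Y_{n}$ and $z>0$,
\[
\E\exp\Bigl(z\sup_{t}\Bigl|\sum_{n}\{g_{t}(Y_{n})-\E g_{t}(Y_{n})\}\Bigr|\Bigr)\leq\E\exp\Bigl(2z\sup_{t}\Bigl|\sum_{n}\varepsilon_{n}g_{t}(Y_{n})\Bigr|\Bigr).
\]
\emph{L\'evy's inequality} states that partial sums $\Sigma_{k}$ of independent symmetric variables satisfy $\Pp(\max_{k\leq N}|\Sigma_{k}|>z)\leq2\Pp(|\Sigma_{N}|>z)$.

\begin{lemA}
Let $\mathcal{T}$ be a compact interval. Let $f_{t}(y)\in(0,1]$ be measurable in $y$ and, as a function of $t\in\mathcal{T}$, continuous and first nondecreasing, then nonincreasing. Suppose that $\beta\geq1/2$ and $\E f_{t}(Y)\leq\beta$ for all $t$. Put $V=\E(1-\min_{t}f_{t}(Y))^{2}$. Then, for independent copies $Y_{n}$ of $Y$,
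\[
\E\max_{t\in\mathcal{T}}\prod_{n=1}^{N}f_{t}(Y_{n})\leq7(1+1296NV)\beta^{N}.
\]
\end{lemA}
\begin{proof}
\emph{Partition.} For a closed subinterval $A$, let $o_{A}(y)$ be the oscillation of $\sqrt{f_{t}(y)}$ over $t\in A$, and put $\omega(A)=\E o_{A}(Y)^{2}$. Since $f_{t}$ has at most two monotone pieces, non-overlapping intervals satisfy $\sum_{A}o_{A}\leq2o_{\mathcal{T}}$. Also $o_{A}\leq o_{\mathcal{T}}\leq1-\min_{t}f_{t}$. Hence $\sum_{A}\omega(A)\leq2V$.

By dominated convergence, $\omega$ is continuous in the endpoints. Move from left to right and close a cell whenever $\omega$ reaches $1/(648N)$. This covers $\mathcal{T}$ by at most $1+1296NV$ cells, each with $\omega\leq1/(648N)$. It suffices to bound the expected maximum over one cell $A$ by $7\beta^{N}$.

\emph{Change of measure.} Let $\bar f=\max_{t\in A}f_{t}$ and $\underline f=\min_{t\in A}f_{t}$. If $\E\bar f\leq\beta$, the bound is immediate. Otherwise let $\tilde\E$ denote expectation when the $Y_{n}$ are independent with density $\bar f/\E\bar f$ relative to the law of $Y$. Put
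\[
g_{t}=1-f_{t}/\bar f,\qquad R=1-\underline f/\bar f,\qquad\mu_{t}=\tilde\E g_{t}.
\]
Then $0\leq g_{t}\leq R\leq1$ for $t\in A$, and
\[
\tilde\E R^{2}=\frac{\E[(\bar f-\underline f)^{2}/\bar f]}{\E\bar f}\leq\frac{4\omega(A)}{\beta}\leq\frac1{81N}.
\]
In particular $\mu_{t}\leq1/9$. We have $(1-\mu_{t})\E\bar f=\E f_{t}\leq\beta$, and
\[
1-g_{t}\leq(1-\mu_{t})\exp\{(\mu_{t}-g_{t})/(1-\mu_{t})\}.
\]
These two facts and symmetrization give
\begin{align}
\E\max_{t\in A}\prod_{n}f_{t}(Y_{n})&=(\E\bar f)^{N}\,\tilde\E\max_{t\in A}\prod_{n}(1-g_{t}(Y_{n}))\notag\\
&\leq\beta^{N}\,\tilde\E\exp\Bigl(\frac94\max_{t\in A}\Bigl|\sum_{n}\varepsilon_{n}g_{t}(Y_{n})\Bigr|\Bigr).\label{eq:sym}
\end{align}

\emph{Monotone parts.} Condition on the $Y_{n}$ and write $R_{n}=R(Y_{n})$. On $A$, the function $t\mapsto g_{t}(Y_{n})$ falls to $0$ and then rises. So it is the sum of a nonincreasing and a nondecreasing function, both with values in $[0,R_{n}]$. Let $(u_{n})$ be either of these two families. With independent uniform variables $\xi_{n}$ on $(0,1)$, we have $u_{n}(t)=R_{n}\Pp_{\xi}\{\xi_{n}R_{n}<u_{n}(t)\}$.

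For fixed $\xi$, the sets $\{n:\xi_{n}R_{n}<u_{n}(t)\}$ are nested as $t$ varies. The sums of $\varepsilon_{n}R_{n}$ over them are therefore partial sums in one fixed order. Jensen's inequality in $\xi$, followed by L\'evy's inequality, yields
\[
\E_{\varepsilon}\exp\Bigl(\frac92\sup_{t}\Bigl|\sum_{n}\varepsilon_{n}u_{n}(t)\Bigr|\Bigr)\leq2\E_{\varepsilon}\exp\Bigl(\frac92\Bigl|\sum_{n}\varepsilon_{n}R_{n}\Bigr|\Bigr)\leq4\prod_{n}\cosh\frac{9R_{n}}2.
\]
On $[0,1]$ we have $\cosh(9z/2)\leq1+45z^{2}$. Combining the two families by convexity of the exponential, the last expectation in \eqref{eq:sym} is at most $4(1+45\tilde\E R^{2})^{N}\leq4e^{5/9}<7$.
\end{proof}

\noindent\textsc{Proof of Proposition \ref{prop:coin}}:
Write $W_{b}=W_{b}(Y)$, $\kappa=\kappa(\alpha)$, $p=\alpha/\kappa$, $\psi=1-f$, $\lambda=\E\Theta$ and
\[
\beta=\E f(Z_{\alpha})=1-p\psi(\kappa)\geq1/2.
\]
We use only that, for $b\in B$, $m(b)\geq\alpha$ and $\E W_{b}^{2}\leq m(b)^{2}/p<\infty$. The latter is (V2). By monotone convergence we may therefore assume that $B$ is compact.

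The function $\psi$ is increasing, concave and subadditive, and $\lambda w-\gamma w^{2}/2\leq\psi(w)\leq\lambda w$. The ratio $h(w)=\psi(w)/w=\E\int_{0}^{\Theta}e^{-zw}\,dz$ is convex and nonincreasing.

\emph{One buffer.} Jensen's inequality under the probability $W_{b}\,d\Pp/m(b)$ gives
\begin{equation}\label{eq:jensen}
\E\psi(W_{b})\geq m(b)\,h\Bigl(\frac{\E W_{b}^{2}}{m(b)}\Bigr)\geq p\,\psi\Bigl(\frac{m(b)}p\Bigr)\geq p\psi(\kappa).
\end{equation}
Thus $\E f(W_{b})\leq\beta$ for all $b\in B$.

\emph{Small and large buffers.} Split $W_{b}=U_{b}+G_{b}$, where
\[
U_{b}=\ell(Y)/b,\qquad G_{b}=\{\ell(Y+b)-\ell(Y)\}/b.
\]
Both are nonnegative and continuous in $b$. The first is nonincreasing, and the second is nondecreasing by convexity. So $B_{1}=\{b\in B:\E f(U_{b})\leq\beta\}$ is a closed initial segment of $B$. If it is nonempty, then $W_{b}\geq U_{\max B_{1}}$ on it, and the expected supremum over $B_{1}$ is at most $\beta^{N}$. The same argument applies to the closed final segment $B_{2}=\{b\in B:\E f(G_{b})\leq\beta\}$.

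\emph{The remaining buffers.} If $B\setminus(B_{1}\cup B_{2})$ is empty, we are done. Otherwise let $\mathcal{T}=[b_{0},b_{1}]$ be its closure. By continuity, $\E\psi(U_{b_{0}})$ and $\E\psi(G_{b_{1}})$ are at most $p\psi(\kappa)$. The sublevel sets $\{b>0:\ell(y+b)\leq wb\}$ of $W_{b}(y)$ are intervals. Hence $f(W_{b}(y))$ has the shape required in Lemma A, and
\[
\bar W:=\max_{b\in\mathcal{T}}W_{b}=\max\{W_{b_{0}},W_{b_{1}}\}\leq U_{b_{0}}+G_{b_{1}}.
\]
Subadditivity gives $\E\psi(\bar W)\leq2p\psi(\kappa)$. We bound $V=\E\psi(\bar W)^{2}$ in two cases.

Suppose that $\psi(3\kappa)>2\psi(\kappa)$. For $b\in\mathcal{T}$, \eqref{eq:jensen} gives $\psi(m(b)/p)\leq2\psi(\kappa)<\psi(3\kappa)$. So $m(b)\leq3\alpha$ and $\E W_{b}^{2}\leq9\alpha\kappa$. It follows that $V\leq\lambda^{2}\E\bar W^{2}\leq18\gamma\alpha\kappa$.

Suppose instead that $\psi(3\kappa)\leq2\psi(\kappa)$. Then $3\lambda\kappa-9\gamma\kappa^{2}/2\leq2\lambda\kappa$, so $\lambda\leq9\gamma\kappa/2$. It follows that $V\leq\E\psi(\bar W)\leq2\lambda\alpha\leq9\gamma\alpha\kappa$.

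Since $\alpha\kappa=\alpha^{2}+v\leq2v$, both cases give $V\leq36\gamma v$. By Lemma A, the three ranges together contribute at most $\{2+7(1+1296\cdot36N\gamma v)\}\beta^{N}\leq K(1+N\gamma v)\beta^{N}$. \qed

\section*{Appendix II}

\noindent\textsc{Proof of Theorem \ref{thm:batch}}:
For $c<a\leq1$, put
\[
p=\frac a{\kappa(a)},\quad q=\frac{a-c}{\kappa(a)},\quad r_{a}=\sqrt{\frac{p(1-q)}{q(1-p)}},\quad\varrho_{a}=\sqrt{pq}+\sqrt{(1-p)(1-q)}.
\]
Since $\kappa(a)^{2}p(1-q)=v+ac$ and $\kappa(a)^{2}q(1-p)=v(1-c/a)$,
\begin{equation}\label{eq:Da}
\Delta_{a}:=1-\varrho_{a}^{2}=\Bigl(\sqrt{p(1-q)}-\sqrt{q(1-p)}\Bigr)^{2}=\frac{c^{2}}{\bigl(\sqrt{v+ac}+\sqrt{v(1-c/a)}\bigr)^{2}}.
\end{equation}
In particular $\Delta_{1}=\Delta$ and $r_{1}=r=1+\theta\kappa(1)$.

\medskip
\noindent\emph{Part (i).} From $r^{2}-1=c(1+v)/\{v(1-c)\}$ we get $\theta v=c/\{(1-c)(r+1)\}\leq c$. Hence $2\theta^{2}v\leq2c^{2}/v\leq8D$. For $c\leq a\leq1$, define
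\[
H(a)=\{1+\theta(a-c)\}\,\E(1+\theta Z_{a})^{-1}.
\]
At $a=1$ this is $(1-q+qr)(1-p+p/r)=\varrho_{1}^{2}=1-\Delta$.

We claim that $a=1$ is the worst level. With $u=\theta v/a$, we have $\E(1+\theta Z_{a})^{-1}=(1+u)/(1+\theta a+u)$, and so
\[
1-H(a)=\theta\,\frac{c-\theta v+cu}{1+\theta a+u}\geq\theta\,\frac{c-\theta v+cu}{1+\theta+u}.
\]
The right side increases in $u$, and $u\geq\theta v$. Therefore $H(a)\leq H(1)=e^{-D}$. The same formula at $a=1$ shows that $\Delta\leq\theta c/(1+\theta)$.

Let item $j$ lie $k$ places above item $i$ in the true order, so that $\alpha_{i}\leq\alpha_{j}-kc$. Then $\alpha_{i}<1$ and $\alpha_{j}\geq c$, and
\[
\frac{1+\theta\alpha_{i}}{1+\theta(\alpha_{j}-c)}\leq1-(k-1)\frac{\theta c}{1+\theta}\leq(1-\Delta)^{k-1}.
\]
Apply Markov's inequality, independence, \eqref{eq:up}, and Proposition \ref{prop:coin} with $f(w)=(1+\theta w)^{-1}$. This gives
\begin{align*}
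\Pp(S_{\theta}^{i}\geq S_{\theta}^{j})&\leq\E(1+\theta S_{\theta}^{i})^{N}\;\E(1+\theta S_{\theta}^{j})^{-N}\\
&\leq K(1+2N\theta^{2}v)\{(1-\Delta)^{k-1}H(\alpha_{j})\}^{N}\leq K(1+8ND)e^{-kND}.
\end{align*}
There are fewer than $I$ pairs for each $k$. The case $k=1$ bounds the error probability, and the sum over $k$ bounds the expected number of inversions.

Finally, $(1+8x)e^{-x}$ decreases for $x\geq1$. At $x=\Lambda+\log\Lambda+18$ we have $1+8x\leq89\Lambda$. Since $89K<e^{18}$, the error probability is at most $Ie^{-\Lambda}=\delta$ whenever $ND\geq x$.

\medskip
\noindent\emph{Part (ii).} The upper bound follows from (i) and $D\leq1$.

For the lower bound we use a random instance. Let $2J\leq I$ and $a_{k}=1-2(k-1)c$. Independently for $k=1,\dots,J$, assign the laws $Q_{a_{k},a_{k}}$ and $Q_{a_{k},a_{k}-c}$ of Lemma \ref{lem:two} to items $2k-1$ and $2k$ in uniformly random order. Give each item $i>2J$ the law $Q_{1,1-(i-1)c}$. Every resulting instance satisfies Assumption \ref{as:rank}, and a correct ranking recovers all $J$ random orders.

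Take $J=\lceil(I-1)/(8\Lambda)\rceil$, so that $I/(16\Lambda)\leq J\leq I/2$. Consider a $\delta$-correct procedure with sample size $N$. We may assume that $ND\leq\Lambda$. Let $e_{k}$ be the Bayes error for the order of pair $k$. The pairs are independent, so $1-\delta\leq\prod_{k}(1-e_{k})$. Hence
\begin{equation}\label{eq:sum}
\sum_{k}e_{k}\leq-\log(1-\delta)\leq2\delta.
\end{equation}

Fix $k$, and write $a=a_{k}=1-z$. Then $z\leq1/(4\Lambda)\leq1/8$. We have $v+ac\geq(1-2z)(v+c)$ and $1-c/a\geq a-c\geq(1-2z)(1-c)$. So \eqref{eq:Da} gives $\Delta_{a}\leq\Delta/(1-2z)\leq0.12$, and
\[
-\log\varrho_{a}^{2}\leq D+\frac{2z\Delta}{0.88(1-2z)}\leq(1+4z)D.
\]
Thus $\varrho_{a}^{2N}\geq e^{-ND-1}$.

The data of the pair amount to $N$ tosses each of two coins with biases $p$ and $q$. Let $P$ and $P'$ be their laws under the two orders, and let $H_{1},H_{2}$ be the numbers of heads. Then $\min\{P,P'\}=\sqrt{PP'}\,r_{a}^{-|H_{1}-H_{2}|}$. Moreover, $\sqrt{PP'}$ is $\varrho_{a}^{2N}$ times the law of $2N$ independent tosses with bias $\bar p=\sqrt{pq}/\varrho_{a}$. Therefore
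\[
e_{k}=\tfrac12\varrho_{a}^{2N}\,\E e^{-|\zeta-\zeta'|},
\]
where $\zeta,\zeta'$ are independent copies of $\log r_{a}$ times a Binomial$(N,\bar p)$ variable. Since $\log r_{a}\leq r_{a}^{1/2}-r_{a}^{-1/2}$, their variance $s^{2}$ satisfies
\[
s^{2}\leq N\bar p(1-\bar p)\bigl(r_{a}^{1/2}-r_{a}^{-1/2}\bigr)^{2}=\frac{N\Delta_{a}}{1-\Delta_{a}}\leq1.52\Lambda.
\]
By Chebyshev's inequality, at most $4s+2\leq7\sqrt\Lambda$ of the intervals $[j,j+1)$, $j\in\mathbb{Z}$, together carry mass at least $3/4$ for $\zeta$. By Cauchy--Schwarz, $\zeta$ and $\zeta'$ fall in the same interval with probability at least $9/(112\sqrt\Lambda)$. Consequently
\[
e_{k}\geq\frac{9\,e^{-ND}}{224e^{2}\sqrt\Lambda}\geq\frac{e^{-ND}}{200\sqrt\Lambda}.
\]
With \eqref{eq:sum}, this gives $2\delta\geq Ie^{-ND}/(3200\Lambda^{3/2})$. Since $\log6400<9$, we conclude that $ND\geq\Lambda-\frac32\log\Lambda-9$. \qed

\section*{Appendix III}

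\noindent\textsc{Proof of Theorem \ref{thm:online}}:

\noindent\emph{Part (i).} Put $\lambda=c/v=\vartheta/(1+\vartheta)$ and $x=nc^{2}/v\geq(1+3\epsilon)\Lambda$. Then $n\lambda c=n\lambda^{2}v=x\to\infty$. Since $c\leq1/(I-1)$, we may assume that $\vartheta\leq\epsilon/16$. We use the inequality
\begin{equation}\label{eq:log}
\frac{1+\vartheta z'}{1+\vartheta z}\geq e^{\lambda(z'-z)},\qquad0\leq z\leq z'\leq1.
\end{equation}

\emph{Wrong declarations.} Suppose that $\alpha_{j}\geq\alpha_{i}+kc$ for an integer $k\geq1$. By \eqref{eq:log} and \eqref{eq:up},
\[
\E e^{n\lambda(\underline S_{i}-\alpha_{i})}\leq1+\E\Bigl(\frac{1+\vartheta\underline S_{i}}{1+\vartheta\alpha_{i}}\Bigr)^{n}\leq2.
\]
A negative exponential tilt of $Z_{a}$ lowers a bias that is at most $1/2$, so the tilted variance is at most $v$. Hence $\E e^{-\lambda(Z_{a}-a)}\leq e^{\lambda^{2}v/2}$. Proposition \ref{prop:coin} with $f(w)=e^{-\lambda w}$ now gives
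\[
\E e^{-n\lambda(\overline S_{j}-\alpha_{j})}\leq K(1+x)e^{x/2}.
\]
Declaring $\alpha_{i}>\alpha_{j}$ requires $(\underline S_{i}-\alpha_{i})-(\overline S_{j}-\alpha_{j})\geq(k+1/2-\epsilon)c$. By independence and Markov's inequality, this has probability at most $2K(1+x)e^{-(k-\epsilon)x}$. Summing over pairs by their distance $k$ in the true order, some declaration is wrong with probability at most
\[
2KI(1+x)e^{-(1-\epsilon)x}/(1-e^{-x}).
\]
This is eventually below $\delta/2$, because $(1-\epsilon)(1+3\epsilon)>1$. Given the first round, Step 3 errs with probability at most $\delta/2$. Every pair is ordered in Step 2 or Step 3, so the algorithm is $\delta$-correct.

\emph{Undeclared pairs.} Suppose that $\alpha_{i}\geq\alpha_{j}+kc$. Put $t=k\epsilon c/2$ and $y=\alpha_{i}-c/2-t$. If $\underline S_{i}>y$ and $\overline S_{j}<\alpha_{j}+t$, then $\underline S_{i}-\overline S_{j}>(1/2-\epsilon)c$ and the pair is declared.

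If $\alpha_{j}>0$, apply Chebyshev's inequality and (V2) along buffers with $m(b)\to\alpha_{j}$. This gives
\[
\Pp(\overline S_{j}\geq\alpha_{j}+t)\leq\frac v{nt^{2}}=\frac4{k^{2}\epsilon^{2}x}.
\]
If $\alpha_{j}=0$, the bound holds because $\E\overline S_{j}\leq\inf_{B}m=0$.

To bound $\Pp(\underline S_{i}\leq y)$, we may assume that $y\geq0$. As $y<1$, the event is $\{S_{\vartheta}\leq y\}$. Take $f(w)=(1+\vartheta w)^{-s}$ with $s=\epsilon/8$. Then $\gamma=s(1+s)(1+\vartheta)^{2}\lambda^{2}\leq\lambda^{2}$. We have $f''\leq\gamma$, $f(\alpha_{i})\geq1/(1+\vartheta)$, and $(1+s)(1+\vartheta)^{3}\leq e^{5\epsilon/16}\leq1+\epsilon/2$. So Taylor's formula gives
\[
\E f(Z_{\alpha_{i}})\leq f(\alpha_{i})+\gamma v/2\leq f(\alpha_{i})\exp\{s\lambda(1+\epsilon/2)c/2\}.
\]
By \eqref{eq:log}, $f(\alpha_{i})/f(y)\leq e^{-s\lambda(c/2+t)}$. Markov's inequality and Proposition \ref{prop:coin} yield
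\[
\Pp(\underline S_{i}\leq y)\leq K(1+x)e^{-ns\lambda(t-\epsilon c/4)}\leq K(1+x)e^{-k\epsilon^{2}x/32}.
\]
The expected number of items in Step 3 is therefore at most
\[
2I\sum_{k\geq1}\Bigl\{\frac4{k^{2}\epsilon^{2}x}+K(1+x)e^{-k\epsilon^{2}x/32}\Bigr\}=o(I).
\]
Each costs $O(v\Lambda/c^{2})$ observations. Adding the $In$ observations of Step 1 proves (i).

\medskip
\noindent\emph{Part (ii).} The upper bound follows from (i), since $\epsilon$ is arbitrary. For the lower bound, fix $\eta\in(0,1)$ and use the random instance of Appendix II with $J=\lfloor(1-\eta)(I-1)/2\rfloor$. Then $a_{k}-c\geq\eta$ for all $k\leq J$. The biases of pair $k$ satisfy $q<p\leq1/2$. So the Kullback--Leibler divergence between its two laws, in either direction, is at most
\[
\frac{(p-q)^{2}}{2q(1-q)}\leq\frac{c^{2}}{2v}\cdot\frac{a_{k}}{a_{k}-c}\leq\frac{c^{2}}{2v}\Bigl(1+\frac c\eta\Bigr)=:d.
\]

Consider a $\delta$-correct procedure that takes $T$ observations. Expectations now include the random instance, and we may assume that $\E T<\infty$. Let $L_{k}$ be the log-likelihood ratio, at stopping, of the true order of pair $k$ against the other order. Each observation of that pair adds a bounded increment with conditional mean at most $d$. Optional stopping gives $\sum_{k}\E L_{k}\leq d\,\E T$ and $\E e^{-L_{k}}\leq1$. Since $|z|\leq z+e^{-z}$ for all real $z$,
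\begin{equation}\label{eq:wald}
\sum_{k}\E|L_{k}|\leq d\,\E T+J.
\end{equation}

The sampling rule does not depend on the hidden orders except through the data. The likelihood therefore factors over the pairs, and the orders are independent given the full record. The conditional probability of a correct ranking is thus at most $\Pi=\prod_{k}(1+e^{-|L_{k}|})^{-1}$, so $\E(1-\Pi)\leq\delta$. By Markov's inequality, $\Pi\geq1-\delta/\eta$ with probability at least $1-\eta$. On that event, once $\delta\leq\eta/2$,
\[
\sum_{k}e^{-|L_{k}|}\leq\Pi^{-1}-1\leq2\delta/\eta,
\]
and Jensen's inequality gives $\sum_{k}|L_{k}|\geq J\log\{J\eta/(2\delta)\}$. With \eqref{eq:wald}, we obtain
\[
\E T\geq\frac Jd\Bigl\{(1-\eta)\log\frac{J\eta}{2\delta}-1\Bigr\}=\bigl((1-\eta)^{2}+o(1)\bigr)\frac{Iv\Lambda}{c^{2}}.
\]
The worst case is at least this average, and $\eta$ is arbitrary. This proves the formula for $T^{*}$. Finally, $c\to0$ and $\Lambda\to\infty$, so Theorem \ref{thm:batch}(ii) gives $N^{*}=(4+o(1))v\Lambda/c^{2}$. Hence $T^{*}/(IN^{*})\to1/4$. \qed

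\end{document}
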